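# Imputing One Quantile in Distributional Matrix Completion: Minimax Rates and a Separation from Scalar Methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how accurately distributional matrix completion can impute one fixed quantile, such as a value-at-risk. We use the row-Lipschitz latent factor model of Feitelberg, Choi, Agarwal and Dwivedi. Row factors are uniform on $[0,1]^d$, entries are missing completely at random, and densities are Lipschitz and bounded above and below on bounded intervals. We determine the minimax mean squared error, up to constants, jointly in the numbers of rows and columns, the observation probability and the number of samples per entry. The rate changes form at $d=2$. In an explicit range of sizes, every method that reduces each entry of the target column to one empirical quantile loses a polynomial factor. This includes user-user Wasserstein nearest neighbors and all scalar methods applied to the matrix of empirical quantiles. Our optimal estimator uses a different neighborhood at each resolution. When the row factors are unknown, it takes exponential time.

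## 1. Introduction

In distributional matrix completion, each entry of a matrix is a probability distribution, and we see $n$ samples from some of the entries. Feitelberg, Choi, Agarwal and Dwivedi [1] introduced the problem together with Dist-NN, an estimator that averages the empirical quantile functions of similar rows. They bound its 2-Wasserstein error. Their simulations also suggest that it estimates value-at-risk at least as well as scalar nearest neighbors.

To see why one quantile deserves its own analysis, consider a courier that records delivery times by route and week. Its contracts depend on the 95th percentile, which it must impute when records are missing. It could complete the scalar matrix of observed 95th percentiles, or it could keep all the samples. Does keeping the samples help? And can the percentile be imputed as accurately as the distribution itself?

We answer both questions under the three assumptions of Sec. 2. For an $N\times M$ matrix with observation probability $p$ and $d$-dimensional row factors, the minimax squared error for one quantile has order

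$$
\psi_d(Npn)+(Np)^{-\frac{8}{5d}}+\frac1{Mp}+\frac{\log(Mp)}{Mpn},
\qquad
\psi_d(T)\triangleq\begin{cases}T^{-2/3},&d=1,\\ \sqrt{\log(eT)/T},&d=2,\\ T^{-8/(5d+6)},&d\ge3.\end{cases}
\tag{1}
$$

The first two terms remain when the row factors are revealed. In that setting, for $d\ge2$, the quantile is strictly harder to estimate than the whole distribution in Wasserstein distance.

We also show that Dist-NN and scalar methods based on empirical quantiles have worst-case squared error at least of order $(Npn)^{-8/(5d+8)}$ once $n\ge(Np)^{4/(5d+4)}$. This exceeds $\psi_d(Npn)$ by a polynomial factor in every dimension.

The same perturbation drives both effects. A quantile function with a Lipschitz derivative can carry a bump of height $b$ and width $\sqrt b$. This moves the distribution by only about $b^{5/4}$ in Wasserstein distance, so close rows can disagree at the target level. However, the bump changes the density by about $\sqrt b$. The full sample can detect this change better than a single order statistic can.

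### 1.1. Related work

**Matrix completion.** The closest work is [1]. Besides its Wasserstein bound, it states a central limit theorem for almost every quantile level, but it gives no minimax bound at a prescribed level. Choi et al. [2] give upper and lower bounds in maximum mean discrepancy, and Wang and Wong [3] study low-rank kernel embeddings. Those losses are integrated over the response. Our search over row labelings follows the idea behind least squares graphon estimation [4].

**Conditional distributions.** When a conditional quantile is itself Lipschitz in the covariate, the classical squared-error rate is $T^{-2/(d+2)}$ for $T$ observations [5]. Under Wasserstein continuity, Dombry, Modeste and Pic [6] obtain minimax rates for the conditional law and consistency for its quantiles. Other minimax results for conditional laws under integrated losses include [7, 8, 9]. Letting the resolution in one variable depend on the resolution in another is familiar from tensor-product wavelet estimation [10]. To our knowledge, the rate $\psi_d$ for a quantile under Wasserstein continuity is new even with observed covariates and $n=1$.

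**Barycenters.** Bigot et al. [11] and Bourarach, Heck and Patilea [12] study minimax estimation of a population Wasserstein barycenter on the line. The error in [12] stays positive for fixed $n$. Our target is a single entry, and (1) tends to zero even for $n=1$.

### 1.2. Organization and notation

Sec. 2 gives the model, Sec. 3 the estimator and Sec. 4 the results. Proofs are in the appendices.

**Notation.** We write $F_\mu$ and $Q_\mu$ for the distribution and quantile functions of $\mu$, so that $W_2(\mu,\nu)=\|Q_\mu-Q_\nu\|_{L^2(0,1)}$. We fix $d\ge1$, $L\ge2$ and a level $\tau\in(0,1)$, and set $\tau_0=\min(\tau,1-\tau)/2$. The constants $c,C$ and those implicit in $\lesssim$ and $\asymp$ depend only on $(d,L,\tau)$. For $h$ a power of $1/2$, $B_h(x)$ is the dyadic cube of side $h$ containing $x$. We write $\lfloor a\rfloor_2$ for the largest integer power of 2 not exceeding $a$.

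## 2. Setup and data-generating process

Entry $(u,v)\in[N]\times[M]$ has law $\mu_{uv}$. If $A_{uv}=1$, we observe $n$ samples $Y_{uv,1},\dots,Y_{uv,n}$ from it. All samples are independent given the latent factors and the mask $A$.

**Assumption 1 (Latent factors).** *The row factors $x_u$ are i.i.d. uniform on $[0,1]^d$. Independently, the column factors $\theta_v$ are i.i.d. from a law $\Pi$ on a bounded metric space. We have $\mu_{uv}=f(x_u,\theta_v)$ for a measurable $f$ satisfying*
$$W_2\big(f(x,\theta),f(x',\theta)\big)\le L|x-x'|\quad\text{for all }x,x',\theta.$$

**Assumption 2 (MCAR).** *The $A_{uv}$ are i.i.d. Bernoulli$(p)$ and independent of the factors.*

**Assumption 3 (Regularity).** *Every $f(x,\theta)$ is regular. This means that its quantile function satisfies $|Q|\le L$ and $1/L\le Q'\le L$, and that $Q'$ is $L$-Lipschitz.*

Compared with [1, Assum. 3], we bound the support and density uniformly from above and drop the extra differentiability and endpoint conditions. All our lower-bound examples satisfy both sets of conditions. Uniform row factors are also used in [1, Cor. 1].

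Let $q_{uv}=Q_{\mu_{uv}}(\tau)$, which is minus the value-at-risk in the convention of [1]. For a target entry $(i,j)$, define

$$\mathcal R\triangleq\inf_{\hat q}\sup_{f,\Pi}\mathbb E(\hat q-q_{ij})^2 .$$

The supremum is over all models satisfying Assums. 1 to 3. The estimator may be randomized and may know $(d,L,\tau,p)$. It sees the mask and all observed entries other than $(i,j)$.

## 3. Estimation method

We first describe an estimator for one column. Its input consists of $m$ rows with $n$ samples each, approximate row positions $\xi_1,\dots,\xi_m$, a query position $\xi$, and a bound $\gamma$ on the position errors. Set

$$\varepsilon^2=\psi_d(mn)+m^{-8/(5d)}+\gamma^{8/5}.$$

If $m=0$ or $\varepsilon>(\tau_0/L)^2$, return 0. Otherwise, let $w_l=4^{-l}$, let $J$ be the least integer with $w_J\le\sqrt\varepsilon$, and put

$$
H=\lfloor\varepsilon^{5/6}\rfloor_2,\qquad \delta=(1-\tau)\varepsilon^{1/3},\qquad
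h_l=\begin{cases}\lfloor (w_l^2/(mn))^{1/(d+2)}\rfloor_2,&d\ne2,\\ 2^{-l}\lfloor\varepsilon\rfloor_2,&d=2.\end{cases}
$$

Split the rows into two halves and proceed as follows.

(1) **Compute a pilot.** Pool the samples of the first-half rows with $\xi_u\in B_H(\xi)$. Let $\tilde Q$ be their empirical quantile function, or 0 if there are none. Set
$$y=\tilde Q(\tau),\qquad s=\min\{L,(\tilde Q(\tau+\delta)-y)/\delta\}.$$

(2) **Estimate the distribution function at $y$, one resolution at a time.** Let $\kappa_l$ be the uniform density on $[y-w_l,y+w_l]$. Put $g_0=\kappa_0$ and $g_l=\kappa_l-\kappa_{l-1}$ for $l\ge1$. Let $u(z)$ be the second-half row whose position is nearest to $z$, and let $\hat F_z$ be its empirical distribution function. With $P_l$ denoting averaging over dyadic cubes of side $h_l$, set
$$\hat a_l(z)=\int g_l\hat F_z,\qquad \hat t=\sum_{l=0}^J(P_l\hat a_l)(\xi).$$

(3) **Correct the pilot.** Return $y+s(\tau-\hat t)$, clipped to $[-L,L]$.

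Finer resolutions use smaller neighborhoods. Their coefficients vary faster across rows, but they also have less sampling noise.

When the positions are unknown, we run this estimator for every assignment of rows to cells of a grid. We then select an assignment by its quantile loss on held-out rows. App. C gives the details.

## 4. Main results

### 4.1. The minimax rate

**Theorem 1 (Minimax rate for one quantile).** *Let Assums. 1 to 3 hold. For all $n\ge1$ and all $N,M,p$ with $Np\ge2$ and $Mp\ge2$,*

$$\mathcal R\asymp\psi_d(Npn)+(Np)^{-\frac8{5d}}+\frac1{Mp}+\frac{\log(Mp)}{Mpn}.$$

*If the row factors are revealed, the minimax risk has order $\psi_d(Npn)+(Np)^{-8/(5d)}$.*

The first term comes from sampling noise in column $j$, and the second from the distance to the nearest observed row. The last two are the cost of locating row $i$ from its observed entries. The lower bounds are proven in App. A. The upper bounds (App. C) rest on the following result (App. B).

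**Proposition 1 (One column).** *Let $x\mapsto\nu_x$ be an $L$-Lipschitz map from $[0,1]^d$ to regular laws with the metric $W_2$. Let $(\xi_u,x_u)_{u=0}^m$, $m\ge1$, be i.i.d. pairs of points in $[0,1]^d$, with $\xi_u$ uniform and $|\xi_u-x_u|\le\gamma$. Given these pairs, let each row $u\ge1$ independently have $n$ i.i.d. samples from $\nu_{x_u}$. Then the estimator of Sec. 3 with query $\xi_0$ satisfies*

$$\mathbb E\big(\hat q-Q_{\nu_{x_0}}(\tau)\big)^2\lesssim\psi_d(mn)+m^{-8/(5d)}+\gamma^{8/5}.$$

**Remark 1 (Comparison with the whole distribution).** With revealed row factors, pooling nearby rows gives
$$\mathbb EW_2^2(\hat\mu,\mu_{ij})\lesssim(Npn)^{-2/(d+2)}+(Np)^{-2/d}$$
(App. D). For $d\ge2$, the ratio of the quantile risk to this bound diverges as $Np\to\infty$, whatever $n$ is. For $d=1$, the first terms of the two rates agree.

### 4.2. A separation from scalar methods

Call an estimator *single-rank* if it uses each observed entry of column $j$ only through its $k$-th order statistic, for one fixed $k\in[n]$. It may use the mask, all other columns and even the true row factors. Let $\mathcal R_1$ be the minimax risk over such estimators.

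Every scalar completion method applied to the matrix of empirical $\tau$-quantiles is single-rank. So is the $\tau$-quantile of Dist-NN [1, Sec. 3.1], with any threshold tuned outside column $j$. Its neighbors are chosen from the other columns, and its barycenter averages order statistics of equal rank.

**Theorem 2 (Lower bound for single-rank estimators).** *Let Assums. 1 to 3 hold, with $Np\ge2$ and $n\ge(Np)^{4/(5d+4)}$. Then*
$$\mathcal R_1\gtrsim(Npn)^{-8/(5d+8)}.$$

**Corollary 1 (Polynomial separation).** *Let Assums. 1 to 3 hold with $Np\ge2$, $Mp\ge(Np)^2$ and $n=\lceil(Np)^a\rceil$, where $\frac4{5d+4}\le a<\frac8{5d}$. Then $\mathcal R_1/\mathcal R\gtrsim(Np)^{\eta}$ for some $\eta=\eta(a,d)>0$.*

For example, $d=1$ and $a=1$ give $\mathcal R\asymp(Np)^{-4/3}$ and $\mathcal R_1\gtrsim(Np)^{-16/13}$.

**Remark 2 (Relation to the limit theorem in [1]).** Our lower bounds concern a prescribed level, and the hard model changes with the sample sizes. They do not address limit statements for a fixed model at almost every level. They show that Wasserstein guarantees cannot be carried over uniformly to value-at-risk.

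## 5. Discussion

In the range of Cor. 1, keeping the samples improves the rate even when only one quantile is wanted. The barycenter step does not realize this gain, because it treats each level separately.

Our upper bound requires densities bounded above, and its tuning uses $d$ and $L$. The search over labelings is exponential in $N$. We do not know whether a polynomial-time method attains all four terms of (1). Extreme levels $\tau\to0$ are also left open.

## Appendix A. Proof of the lower bounds in Thms. 1 and 2

Let $T=Npn$. Fix a smooth $\varphi:\mathbb R\to[0,1]$ that equals 1 on $[-\tau_0/2,\tau_0/2]$ and vanishes outside $[-\tau_0,\tau_0]$. Put $\varphi_w(t)=\varphi((t-\tau)/w)$.

### A.1. A family of hard models

Take distinct powers $1\ge w_0>\dots>w_{J-1}$ of $1/4$, and powers $h_0,\dots,h_{J-1}\le1$ of $1/2$. These are unrelated to the tuning in Sec. 3. For a dyadic cube $B$ of side $h$, let $\chi_B(x)=\operatorname{dist}(x,\mathbb R^d\setminus B)/h$.

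The column factor $\theta$ has one coordinate $\theta_{l,B}$ for each $l$ and each dyadic cube $B$ of side $h_l$. The coordinates are i.i.d. with density $\cos^2(\pi s/2)$ on $[-1,1]$, whose Fisher information is $\pi^2$. Let $f(x,\theta)$ have quantile function

$$Q(t)=t+b\sum_l\varphi_{w_l}(t)\sum_B\theta_{l,B}\chi_B(x).$$

We claim that the assumptions hold if, for a small constant $c_0$,

$$b\le c_0w_{J-1}^2\qquad\text{and}\qquad b^2\sum_l w_l/h_l^2\le c_0.\tag{2}$$

The functions $\varphi_{w_l}'$ have disjoint supports, so the first condition gives $|Q'-1|\le1/2$ and $|Q''|\le1$. Also, $Q$ is smooth, $Q(t)=t$ near 0 and 1, and $t(1-t)|Q''|/Q'\le1/2$. This verifies Assum. 3 and the regularity conditions of [1].

Next, $0\le\langle\varphi_{w_l},\varphi_{w_k}\rangle\le2^{-|l-k|}\sqrt{w_lw_k}$, so $\|\sum_l a_l\varphi_{w_l}\|_2^2\le3\sum_l a_l^2w_l$. For each $l$, the function $\sum_B\theta_{l,B}\chi_B$ is $1/h_l$-Lipschitz. The second condition therefore gives Assum. 1.

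### A.2. An information bound

Condition on the mask and all row factors. The other columns are then independent of column $j$. Let $B_l=B_{h_l}(x_i)$, and let $\partial=\sum_l\partial/\partial\theta_{l,B_l}$ act on the factor of column $j$. Then $\partial q_{ij}=b\sum_l\chi_{B_l}(x_i)$.

We use the van Trees argument [13]. Let $\Lambda$ be the joint density of this factor and the data used from column $j$. Integration by parts gives $\mathbb E[(\hat q-q_{ij})\,\partial\log\Lambda]=\partial q_{ij}$. Cauchy–Schwarz then gives

$$\mathbb E[(\hat q-q_{ij})^2\mid x,A]\ge\frac{b^2\big(\sum_l\chi_{B_l}(x_i)\big)^2}{\pi^2J+\sum_{u\ne i}A_{uj}I_u},\tag{3}$$

where $I_u$ is the supremum over $\theta$ of the Fisher information, in direction $\partial$, of the data used from entry $(u,j)$.

To bound $I_u$, put $G=\partial Q=b\sum_l\chi_{B_l}(x_u)\varphi_{w_l}$. Differentiating $F(Q(t))=t$ gives $\partial F=-(G/Q')\circ F$. Hence, if $V$ has density $\beta$ on $(0,1)$, the observation $Q(V)$ has score

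$$-\Big[\Big(\frac G{Q'}\Big)'+\frac G{Q'}\,\frac{\beta'}\beta\Big](V).\tag{4}$$

For a raw sample, $\beta=1$. We have $|(G/Q')'|\le2|G'|+4|G|$ and $\|G\|_2\le\|G'\|_2$. The full entry therefore has

$$I_u\lesssim n\|G'\|_2^2\lesssim nb^2\sum_l\mathbf 1\{x_u\in B_l\}/w_l .$$

The mean of $\chi_{B_l}(x_i)$ is a positive constant depending only on $d$. Applying Jensen's inequality to (3), first given $x_i$ and then over $x_i$, yields

$$\mathbb E(\hat q-q_{ij})^2\gtrsim\frac{b^2J^2}{J+Tb^2\sum_lh_l^d/w_l}.\tag{5}$$

### A.3. The first two terms of Thm. 1

In each case below, $c$ is small enough for (2) to hold. We omit the index $l$ when $J=1$.

* For $d=1$, take $J=1$, $w=1$, $h\asymp T^{-1/3}$ and $b=ch$. Then (5) gives $T^{-2/3}$.
* For $d\ge3$, take $J=1$, $w\asymp T^{-2/(5d+6)}$, $h\asymp w^{5/2}$ and $b=cw^2$. Then $Tb^2h^d/w\asymp1$, and (5) gives $T^{-8/(5d+6)}$.
* For $d=2$, take $J=1+\lfloor(\log_2T)/16\rfloor$, $w_l=4^{-l}$, $h_l=2^{-l}h_0$, $h_0\asymp(J/T)^{1/4}$ and $b=c(JT)^{-1/4}$. Condition (2) holds because $w_{J-1}^2\ge T^{-1/4}$ and $\sum_lw_l/h_l^2=J/h_0^2$. Each $Tb^2h_l^2/w_l$ has order 1, so (5) gives $Jb^2\asymp\psi_2(T)$.

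For the second term, take $J=1$ and $h\asymp(Np)^{-1/d}$ with $Nph^d\le1/2$. Take $w\asymp h^{2/5}$ and $b=cw^2$. Given $x_i$, with probability at least $1/2$ no other row in $B_h(x_i)$ is observed in column $j$. On that event the denominator of (3) is $\pi^2$. The risk is therefore at least of order $b^2\asymp(Np)^{-8/(5d)}$.

All of these bounds allow the estimator to see the row factors.

### A.4. The last two terms of Thm. 1

Let $\lambda=Mp$, and let $x^{(1)}$ denote the first coordinate of $x$.

First take $\theta\sim\text{Bernoulli}(1/\lambda)$ and $Q(t)=t+\theta x^{(1)}$. Consider the event that $\theta_j=1$ and $\theta_vA_{iv}=0$ for all $v\ne j$. Its probability is $\lambda^{-1}(1-1/M)^{M-1}\ge1/(e\lambda)$. On this event the data are independent of $x_i$, so $\mathcal R\ge1/(12e\lambda)$.

Now let $K=\lfloor\lambda^{1/4}\rfloor$. If $K<16$, the previous bound already covers the last term. Otherwise, write $x^{(1)}=(Z-1+s)/K$ with $Z\in[K]$ and $s\in[0,1]$. Let $\theta$ be uniform on $\{-1,1\}^K$, and set

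$$Q(t)=t+b\,\theta(Z)\min(s,1-s)\,\varphi_1(t),\qquad b^2=c\,\frac{\log K}{\lambda n}.$$

For small $c$ these laws are regular, and the Lipschitz constant is at most $bK\le1$. Each density is $1+O(b)$ on $[0,1]$, so its Kullback–Leibler divergence from the uniform law is $O(b^2)$.

Reveal $s_i$, the mask, all column factors and all other row factors. For each value of $s_i$, the conditional mutual information between $Z_i$ and the data is at most $Cb^2n\lambda\le\frac14\log K$. By Fano's inequality, the posterior $\varpi$ of $Z_i$ satisfies

$$\mathbb E[\max_k\varpi_k\mid s_i]\le\frac14+\frac{\log2}{\log K}\le\frac12.$$

Since entry $(i,j)$ is withheld, $(\varpi,s_i)$ is independent of $\theta_j$. The posterior variance of $\theta_j(Z_i)$, averaged over $\theta_j$, is thus $1-\sum_k\varpi_k^2\ge1-\max_k\varpi_k$. As $\mathbb E\min(s_i,1-s_i)^2=1/12$, we get $\mathcal R\ge b^2/24\asymp\log\lambda/(\lambda n)$. ∎

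### A.5. Proof of Thm. 2

Take $J=1$, $w\asymp T^{-2/(5d+8)}$, $h\asymp w^{5/2}$ and $b=cw^2$ in App. A.1. The $k$-th order statistic is $Q(V)$ with $V\sim\text{Beta}(k,n-k+1)$. For this density,

$$\frac{\beta'(t)}{\beta(t)}=\frac{k-1-(n-1)t}{t(1-t)},\qquad \mathbb E\big(k-1-(n-1)V\big)^2\le1+\frac n4.$$

The function $G$ is supported in $[\tau_0,1-\tau_0]$, with $|G|\le b$ and $|G'|\lesssim b/w$. So (4) gives $I_u\lesssim b^2(w^{-2}+n)\mathbf 1\{x_u\in B_h(x_i)\}$.

The hypothesis on $n$ is equivalent to $T^{4/(5d+8)}\le n$, so $w^{-2}\lesssim n$. By (3) and Jensen's inequality,

$$\mathcal R_1\gtrsim\frac{b^2}{1+Tb^2h^d}\asymp T^{-8/(5d+8)}.\qquad∎$$

## Appendix B. Proof of Prop. 1: One column

Part (a) of the next lemma is the one-dimensional form of an inequality of Loeper [14], and part (b) is a standard interpolation inequality. We include proofs.

**Lemma 1.** *Let $\mu,\nu$ be regular.*

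*(a) $\|F_\mu-F_\nu\|_{L^2(\mathbb R)}^2\le L\,W_2^2(\mu,\nu)$.*

*(b) $\|Q_\mu-Q_\nu\|_\infty\le C_1W_2(\mu,\nu)^{4/5}$ for a constant $C_1$.*

*(c) Let $\tilde Q$ be the empirical quantile function of $k$ independent samples whose laws are regular and within $W_2$-distance $h$ of $\mu$. Then, for $a>0$,*
$$\mathbb P\big(\|\tilde Q-Q_\mu\|_\infty>C_1h^{4/5}+La\big)\le2e^{-2ka^2}.$$

*Proof.* (a) Let $S$ be the region in the $(y,t)$-plane between the graphs of $F_\mu$ and $F_\nu$. Then $\|F_\mu-F_\nu\|_2^2=2\iint_S|t-F_\nu(y)|$ and $W_2^2(\mu,\nu)=2\iint_S|Q_\nu(t)-y|$. The claim follows because $F_\nu$ is $L$-Lipschitz.

(b) On any interval of length $w\le1$, the function $g=Q_\mu-Q_\nu$ is within $Lw^2$ of an affine function. Equivalence of norms on affine functions gives $\|g\|_\infty\lesssim w^{-1/2}\|g\|_2+w^2$. Take $w=\min(1,\|g\|_2^{2/5})$, and note that $\|g\|_2\le2L$.

(c) Write the samples as $Q_r(U_r)$ with $U_r$ i.i.d. uniform. By (b), replacing each $Q_r$ by $Q_\mu$ moves every order statistic by at most $C_1h^{4/5}$. Since $Q_\mu$ is $L$-Lipschitz, the remaining error is at most $L$ times the Kolmogorov statistic of the $U_r$. That statistic exceeds $a$ with probability at most $2e^{-2ka^2}$ [15]. ∎

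We may assume $\varepsilon\le(\tau_0/L)^2$, since the claim is otherwise trivial. Write $T=mn$ and $\xi=\xi_0$, and let $F_z,Q_z$ be the distribution and quantile functions of $\nu_z$. By Lem. 1(b), it suffices to estimate $q=Q_\xi(\tau)$. The definition of $\varepsilon$ gives

$$T^{-1/(d+2)}\le\varepsilon,\qquad m^{-1/d}+\gamma\le2\varepsilon^{5/4}.\tag{6}$$

In particular, $H\ge h_0\ge\dots\ge h_J$, $w_J\asymp\sqrt\varepsilon$ and $J+1\lesssim\log(eT)$.

### B.1. The pilot and the correction

Let $\Delta=\|\tilde Q-Q_\xi\|_\infty\le2L$. The number of pooled rows is binomial with mean of order $mH^d\gtrsim\varepsilon^{-5d/12}$. It falls below half its mean with probability $O(\varepsilon^4)$. Otherwise the pooled sample size is at least of order $TH^d\gtrsim\varepsilon^{-2}$. Since $(H+\gamma)^{4/5}\lesssim\varepsilon^{2/3}$, Lem. 1(c) gives

$$\mathbb E\Delta^4\lesssim\varepsilon^{8/3}.\tag{7}$$

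The event $\Delta>\tau_0/L$ therefore contributes $O(\varepsilon^2)$ to the risk.

Off that event, $[y-w_J,y+w_J]$ lies in the support of $\nu_\xi$, where $F_\xi'$ is $L^4$-Lipschitz. Let $t=F_\xi(y)$. By symmetry of $\kappa_J$, we have $|\int\kappa_JF_\xi-t|\lesssim w_J^2\le\varepsilon$. Moreover,

$$|t-\tau|\le L\Delta,\qquad y-q=Q_\xi'(\tau)(t-\tau)+O(\Delta^2),\qquad|s-Q_\xi'(\tau)|\le2\Delta/\delta+L\delta .$$

Since $0\le s\le L$, it follows that

$$|\hat q-q|\lesssim\Big|\hat t-\int\kappa_JF_\xi\Big|+\varepsilon+\Delta^2/\delta+\Delta\delta .$$

By (7), the last two terms have second moment $O(\varepsilon^2)$. It remains to prove the same for the first term.

### B.2. The multiscale estimate

Condition on the first half of the rows and on the cube $B=B_H(\xi)$. Then $y$ and the $g_l$ are fixed, and $\xi$ is uniform on $B$. Define $a_l(z)=\int g_lF_z$ and $\bar a_l(z)=a_l(x_{u(z)})$. Evaluating all functions at $\xi$,

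$$\hat t-\int\kappa_JF_\xi=\underbrace{\sum_lP_l(\bar a_l-a_l)}_{\mathcal D}+\underbrace{\sum_l(P_la_l-a_l)}_{\mathcal B}+\underbrace{\sum_lP_l(\hat a_l-\bar a_l)}_{\mathcal V}.$$

For $k>l$, the function $g_k$ has integral zero and $g_l$ is constant on its support. So the $g_l$ are orthogonal. Also, $\|g_l\|_2^2\le1/w_l$. Bessel's inequality and Lem. 1(a) give

$$\sum_lw_l\big(a_l(z)-a_l(z')\big)^2\le L^3|z-z'|^2.\tag{8}$$

**The term $\mathcal D$.** A ball of radius $\rho\le\sqrt d$ centered in $[0,1]^d$ covers volume at least $c\rho^d$ of the cube. Hence, for all $z$ and $\rho$,

$$\mathbb P\big(|\xi_{u(z)}-z|\ge\rho\big)\le e^{-cm\rho^d}.\tag{9}$$

With (6), this gives $\mathbb E|x_{u(z)}-z|^2\lesssim\varepsilon^{5/2}$. By (8) and Minkowski's inequality, $(\mathbb E\mathcal D^2)^{1/2}\lesssim\varepsilon^{5/4}\sum_lw_l^{-1/2}\lesssim\varepsilon$.

**The term $\mathcal V$.** The coefficient $\hat a_l(z)$ is the average of $G_l(Y)=\int_Y^\infty g_l$ over the samples of row $u(z)$. We have $|G_l|\le1$. For $l\ge1$, $G_l$ vanishes outside $[y-w_{l-1},y+w_{l-1}]$. Since densities are at most $L$,

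$$|\operatorname{Cov}(G_l(Y),G_k(Y))|\le2\,\mathbb E|G_k(Y)|\lesssim w_k .$$

Let $\omega_{lu}$ be the fraction of $B_{h_l}(\xi)$ on which $u(z)=u$. If $u(z)=u(z')$, this common neighbor is at distance at least $|z-z'|/2$ from one of the two points. So (9) gives

$$\mathbb E\sum_u\omega_{lu}\omega_{ku}\le h_l^{-d}\sup_{z'}\int\mathbb P\big(u(z)=u(z')\big)\,dz\lesssim\frac1{mh_l^d}.$$

Given the positions, the samples are independent and $\mathcal V$ is centered. Therefore

$$\mathbb E\mathcal V^2\lesssim\sum_{l\le k}\frac{w_k}{Th_l^d}\lesssim\sum_l\frac{w_l}{Th_l^d}.\tag{10}$$

**Conclusion for $d\ne2$.** By (8), $|\mathcal B|\lesssim\sum_lh_l/\sqrt{w_l}$. Our choice of $h_l$ gives

$$\frac{h_l^2}{w_l}\asymp\frac{w_l}{Th_l^d}\asymp T^{-\frac2{d+2}}\,w_l^{\frac{2-d}{d+2}}.$$

The right side is geometric in $l$, so $\mathbb E\mathcal B^2+\mathbb E\mathcal V^2$ is at most a constant times its largest value. For $d=1$ that value is $T^{-2/3}\le\varepsilon^2$. For $d\ge3$ it has order $T^{-2/(d+2)}\varepsilon^{-(d-2)/(2d+4)}$. This is at most $\varepsilon^2$ because $T^{-1}\le\varepsilon^{(5d+6)/4}$.

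**Conclusion for $d=2$.** By (10), $\mathbb E\mathcal V^2\lesssim\log(eT)/(T\varepsilon^2)\le\varepsilon^2$.

For $\mathcal B$, the triangle inequality would lose a logarithm, so we use near-orthogonality across scales. Work in $L^2$ of the uniform law on $B$, and put $\alpha_l^2=w_l\|\nabla a_l\|^2$. Differentiating (8) almost everywhere in each coordinate gives $\sum_l\alpha_l^2\le2L^3$. The Poincaré inequality on each square of side $h_k$ gives

$$\|(I-P_k)a_l\|\lesssim h_k\|\nabla a_l\|\le\varepsilon\,2^{l-k}\alpha_l .$$

The $P_l$ are nested orthogonal projections. So for $l\le k$,

$$|\langle(I-P_l)a_l,(I-P_k)a_k\rangle|=|\langle(I-P_k)a_l,(I-P_k)a_k\rangle|\lesssim\varepsilon^22^{l-k}\alpha_l\alpha_k .$$

Summing gives $\mathbb E\mathcal B^2\lesssim\varepsilon^2\sum_l\alpha_l^2\lesssim\varepsilon^2$. ∎

## Appendix C. Proof of the upper bounds in Thm. 1

We may assume that $Np$ exceeds a large constant. A binomial count with mean of order $Np$ falls below half its mean with probability at most $e^{-cNp}\lesssim(Np)^{-8/(5d)}$. Also, $\psi_d$ is decreasing and $\psi_d(cT)\lesssim\psi_d(T)$. So Prop. 1 with $\gamma=0$ proves the upper bound for revealed row factors.

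For unknown row factors, set

$$\lambda=Mp,\qquad D=\lceil\log_2\lambda\rceil,\qquad\varrho=\psi_d(Npn)+(Np)^{-8/(5d)}+1/\lambda .$$

Discard each observed entry independently with probability $1/2$, and let $A$ now denote the resulting Bernoulli$(p/2)$ mask. Split the rows into a training half and a validation half that contains $i$. Let $\mathcal E$ be the set of all entries in validation rows.

We construct estimates $(\hat q_e)_{e\in\mathcal E}$ that are equivariant under permutations of the validation rows and of the columns, and that satisfy

$$\frac1{|\mathcal E|}\,\mathbb E\sum_{e\in\mathcal E}(\hat q_e-q_e)^2\lesssim\varrho+\frac D{\lambda n}.\tag{11}$$

This suffices. By exchangeability, every entry has the same risk. Running the procedure with $A_{ij}$ set to 0 amounts to conditioning on an event of probability at least $1/2$, which at most doubles that risk.

### C.1. Candidate estimates

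A *labeling* $z$ assigns to each row a dyadic cube $z_u$ of side $2^{-D}$. There are $2^{dDN}$ labelings. Let $z^*$ be the one with $x_u\in z_u^*$ for all $u$.

Draw independent uniform points $\zeta_u\in[0,1]^d$, and let $\xi_u^z$ be the lower corner of $z_u$ plus $2^{-D}\zeta_u$. For $e=(u,v)\in\mathcal E$, let $\tilde q_e^z$ be the estimator of Sec. 3 computed from the observed training rows of column $v$. It uses the positions $\xi^z$, the query $\xi_u^z$ and $\gamma=\sqrt d/\lambda$. The pairs $(\xi_u^{z^*},x_u)$ satisfy the hypotheses of Prop. 1, so $\mathbb E(\tilde q_e^{z^*}-q_e)^2\lesssim\varrho$.

Selecting directly among these candidates would cost $D/\lambda$. To reduce this cost, we make the coarse value of each candidate depend only on coarse labels.

Let $\delta_k=C_02^{-k/2}$, where $C_0=C_1(L\sqrt d)^{4/5}+L$. Put $k_0=0$ if $Np\le\sqrt\lambda$, and $k_0=\lceil\log_2D\rceil$ otherwise. In the first case $\varrho\ge\lambda^{-4/5}$. So in both cases

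$$\delta_{k_0}^2D/\lambda\lesssim\varrho.\tag{12}$$

For $1\le k\le k_0$, pool the column-$v$ samples of the training rows whose labels lie in the same dyadic cube of side $2^{-k}$ as $z_u$. Let $y_{k,e}^z$ be their empirical $\tau$-quantile, or 0 if there are none. Define

$$I_{0,e}^z=[-L,L],\qquad I_{k,e}^z=I_{k-1,e}^z\cap[y_{k,e}^z-\delta_k,\;y_{k,e}^z+\delta_k].$$

If the intersection is empty, replace it by the left endpoint of $I_{k-1,e}^z$. These intervals are nested, and $I_{k,e}^z$ has length at most $2\delta_k$. As $z$ varies, the array $(I_{k,e}^z)_{e}$ takes at most $2^{dkN}$ values. Let $q_e^z$ be the point of $I_{k_0,e}^z$ nearest to $\tilde q_e^z$.

If $k_0\ge1$, then $Np>\sqrt\lambda$ and $2^{k_0}\le2D$. A binomial tail bound and Lem. 1(c) with $a=2^{-k/2}$ give

$$\sum_{k=1}^{k_0}\mathbb P\big(|y_{k,e}^{z^*}-q_e|>\delta_k\big)\le3k_0\exp\Big(-\frac{c\sqrt\lambda}{(2D)^{d+1}}\Big)\lesssim\frac1\lambda .$$

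Outside these events, $q_e\in I_{k_0,e}^{z^*}$, and projection does not increase the error. Thus

$$\mathbb E(q_e^{z^*}-q_e)^2\lesssim\varrho.\tag{13}$$

### C.2. Selection, and the error on observed entries

Let $\ell(a,y)=(y-a)(\tau-\mathbf 1\{y<a\})$. Choose $\hat z$ to minimize $\sum_{e\in\mathcal E}A_e\sum_{r=1}^n\ell(q_e^z,Y_{e,r})$, breaking ties uniformly at random. Return $\hat q_e=q_e^{\hat z}$.

Condition on the latent factors, the $\zeta_u$ and the training data, so that all candidates are fixed. We use the following consequence of Jensen's inequality twice:

$$\mathbb Ee^{W_a}\le1\ \text{ for all }a\in\mathcal A\quad\Longrightarrow\quad\mathbb E\max_{a\in\mathcal A}W_a\le\log|\mathcal A|.\tag{14}$$

For $|a|\le L$ and $Y\sim\mu_e$, let $X=\ell(a,Y)-\ell(q_e,Y)$. Then $|X|\le|a-q_e|$ and $\mathbb EX=\int_{q_e}^a(F_{\mu_e}-\tau)$. By regularity, there is a constant $c_2>0$ with

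$$c_2(a-q_e)^2\le\mathbb EX\le L(a-q_e)^2.$$

Hoeffding's lemma gives $\mathbb E\exp\{c_2^2(a-q_e)^2/2-c_2X\}\le1$.

Let $S_z$ be the sum of these excess losses, with $a=q_e^z$, over all observed validation samples. Given the mask, apply (14) to

$$W_z=\tfrac12c_2^2\,n\sum_eA_e(q_e^z-q_e)^2-c_2S_z.$$

Now use $S_{\hat z}\le S_{z^*}$, take full expectations and apply (13). This gives

$$\mathbb E\sum_eA_e(\hat q_e-q_e)^2\lesssim p|\mathcal E|\varrho+ND/n.\tag{15}$$

### C.3. From observed entries to all entries

For a fixed $\phi\in[0,1]^{\mathcal E}$, the inequality $1-e^{-s}\ge s/2$ on $[0,1]$ gives $\mathbb E\exp\{\frac p4\sum_e\phi_e-\sum_eA_e\phi_e\}\le1$. By (14), any random element $\hat\phi$ of a fixed finite family $\Phi\subset[0,1]^{\mathcal E}$ satisfies

$$\frac p4\,\mathbb E\sum_e\hat\phi_e\le\mathbb E\sum_eA_e\hat\phi_e+\log|\Phi|.\tag{16}$$

Write $E=|q_e^z-q_e|\le2\delta_0$, and define

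$$\phi_{k,e}^z=\mathbf 1\{\operatorname{dist}(q_e,I_{k,e}^z)>\delta_k\},\qquad\phi_{*,e}^z=\min(1,E^2/\delta_{k_0}^2).$$

Since $q_e^z\in I_{k,e}^z$, we have $\mathbf 1\{E>3\delta_k\}\le\phi_{k,e}^z\le\mathbf 1\{E>\delta_k\}$. Consequently,

$$\frac{E^2}{18}\le\delta_{k_0}^2\phi_{*,e}^z+\sum_{k=1}^{k_0}\delta_k^2\phi_{k,e}^z\le3E^2.\tag{17}$$

The upper bound is a geometric sum. For the lower bound, use the first term if $E\le3\delta_{k_0}$. Otherwise use the index $k$ with $3\delta_k<E\le3\delta_{k-1}$.

Under the conditioning of App. C.2, the family $\{\phi_k^z\}_z$ is fixed and has at most $2^{dkN}$ members. The family $\{\phi_*^z\}_z$ has at most $2^{dDN}$. Apply (16) to each family at $z=\hat z$, and sum with the weights in (17):

$$p\,\mathbb E\sum_e(\hat q_e-q_e)^2\lesssim\mathbb E\sum_eA_e(\hat q_e-q_e)^2+N\Big(\delta_{k_0}^2D+\sum_{k\ge1}k\delta_k^2\Big).$$

The last series is a constant. Dividing by $p|\mathcal E|\asymp N\lambda$ and using (12) and (15) proves (11). ∎

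## Appendix D. Proofs of Cor. 1 and Remark 1

*Proof of Cor. 1.* Let $T=Npn\asymp(Np)^{1+a}$. Since $Mp\ge(Np)^2$, the last two terms of (1) are dominated by the second. In every dimension, $T^{-8/(5d+8)}/\psi_d(T)$ grows at least as a positive power of $T$. The same is true of $T^{-8/(5d+8)}/(Np)^{-8/(5d)}$, because $a<8/(5d)$. Now combine Thms. 1 and 2. ∎

*Proof of Remark 1.* Suppose $m\ge1$ other rows are observed in column $j$. Let $\hat\mu$ be the pooled empirical law of the $K$ rows nearest to $x_i$. Their average squared distance to $x_i$ has expectation $O((K/m)^{2/d})$. To see this, split the rows into $K$ nearly equal groups and apply (9) to the nearest row in each.

Couple each sample $Q_{\mu_{uj}}(U)$ with $Q_{\mu_{ij}}(U)$. Assum. 1 and Lem. 1(c) with $h=0$ give

$$\mathbb EW_2^2(\hat\mu,\mu_{ij})\lesssim(K/m)^{2/d}+1/(Kn).$$

Take $K=\lceil m^{2/(d+2)}n^{-d/(d+2)}\rceil$, and average over the binomial count $m$ as in App. C. ∎

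## References

1. Feitelberg J, Choi K, Agarwal A, Dwivedi R. Distributional matrix completion via nearest neighbors in the Wasserstein space. arXiv:2410.13112. Numbering refers to the version doi:10.32388/DX6MDB.
2. Choi K, Feitelberg J, Chin C, Agarwal A, Dwivedi R. Learning counterfactual distributions via kernel nearest neighbors. arXiv:2410.13381.
3. Wang J, Wong RKW. Low-rank distributional matrix completion. arXiv:2606.04176.
4. Gao C, Lu Y, Zhou HH. Rate-optimal graphon estimation. Annals of Statistics. 2015;43(6).
5. Chaudhuri P. Nonparametric estimates of regression quantiles and their local Bahadur representation. Annals of Statistics. 1991;19(2).
6. Dombry C, Modeste T, Pic R. Stone's theorem for distributional regression in Wasserstein distance. arXiv:2302.00975.
7. Li M, Neykov M, Balakrishnan S. Minimax optimal conditional density estimation under total variation smoothness. arXiv:2103.07095.
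8. Tang R, Yang Y. Minimax optimal rates for regression on manifolds and distributions. arXiv:2506.07504.
9. Park S, Moon K-S, Kim H. Minimax rates for conditional generative learning under Wasserstein loss. arXiv:2610.35490.
10. Neumann MH. Multivariate wavelet thresholding in anisotropic function spaces. Statistica Sinica. 2000;10.
11. Bigot J, Gouet R, Klein T, López A. Upper and lower risk bounds for estimating the Wasserstein barycenter of random measures on the real line. Electronic Journal of Statistics. 2018;12(2).
12. Bourarach N, Heck G, Patilea V. Minimax rates for Wasserstein barycenters and quantile covariance kernels: three sampling regimes. arXiv:2612.35086.
13. Gill RD, Levit BY. Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. Bernoulli. 1995;1.
14. Loeper G. Uniqueness of the solution to the Vlasov–Poisson system with bounded density. Journal de Mathématiques Pures et Appliquées. 2006;86(1).
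15. Massart P. The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality. Annals of Probability. 1990;18(3).
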